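\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\PoS}{\mathrm{PoS}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Capacitated Network Design Games under a Fixed Sharing Rule:\\
Series-Parallel versus Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In a capacitated cost-sharing connection game, $n$ agents choose paths in a directed graph with edge costs and capacities, and the users of an edge split its cost, possibly with overhead. For symmetric games, the Price of Stability (PoS) under max-cost is known to be $n$, on parallel links and on general graphs alike. This is a worst case over all cost-sharing functions, and it is attained without overhead. We ask what happens for a \emph{given} overhead: each of the $x$ users of an edge of cost $p_e$ pays $p_e\,g(x)$, where $g$ is a fixed non-increasing rule with $g(1)=1$ and $g(x)\ge 1/x$.

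The answer depends sharply on the graph class. On two-terminal series-parallel digraphs, for every feasible profile there is a Nash equilibrium in which no agent pays more than her path in that profile would cost her alone. This holds even for asymmetric games and edge-dependent rules, and the equilibrium can be computed from the profile in polynomial time. No other single-source single-sink acyclic graph has this property for all asymmetric games. It follows that the max-cost PoS on series-parallel graphs is exactly $1/g(n)$. In contrast, for symmetric games on directed acyclic graphs it is exactly $n$ for every rule with $g(2)<1$, however small the discount, while it is $1$ for the constant rule. For non-constant rules with $g(2)=1$ we determine it on these graphs only up to a factor depending on $g$; it is still linear in $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A capacitated cost-sharing connection game describes agents who build a network together. Each agent needs a path between her two terminals, each edge admits a limited number of users, and these users share its cost. Feldman and Ron \cite{FR} introduced the model with the \emph{ordinary} rule, under which each of $x$ users of an edge $e$ of cost $p_e$ pays $p_e/x$. Hanaka, Hirose and Ono \cite{HHO} added overhead by allowing any non-increasing payment $f_e(x)$ with $f_e(1)=p_e$ and $f_e(x)\ge p_e/x$.

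One of their findings concerns the \emph{max-cost} criterion, which judges a profile by its largest individual payment. For symmetric games with $n$ agents, the Price of Stability (PoS) under this criterion is $n$ with or without overhead, and it is $n$ on parallel-link graphs, series-parallel graphs (SP graphs), directed acyclic graphs (DAGs) and general graphs. Thus neither overhead nor topology appears to matter.

However, all these lower bounds come from one parallel-link example with the ordinary rule, in which sharing divides a payment by $n$. They say nothing about a system in which overhead is actually present. Suppose that each of $x$ users pays $p_e\,g(x)$ for a given \emph{sharing rule} $g$, for instance
\[
g_\omega(x)=\omega+\frac{1-\omega}{x}\qquad(0\le\omega\le1),
\]
under which a fraction $\omega$ of the cost cannot be shared. The PoS is $n$ at $\omega=0$. It is $1$ at $\omega=1$, where a deviation never raises the payment of another agent. This leads to our question.
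\begin{quote}
\emph{If the sharing rule is fixed and gives only a limited discount, is there always an equilibrium whose largest payment is close to optimal?}
\end{quote}

There are two reasons to expect so. Under sum-cost, the potential method bounds the PoS by $1/g(n)$ on every graph. Without capacities, the same bound holds under max-cost for every equilibrium, because an agent can always return to her path in the optimum and pay at most its full cost. With capacities, that path may be blocked.

We show that the answer is yes on SP graphs and no on DAGs. For example, under $g_{0.99}$ the max-cost PoS is below $1.011$ on SP graphs, and it is exactly $n$ for symmetric games on DAGs. Table~\ref{tab:summary} lists the bounds.

\begin{table}[t]
\centering
\caption{The max-cost PoS for $n\ge2$ agents and a fixed rule $g$. In the third row, $r$ is the least integer with $g(r)<1$. The upper bounds $n$ are from \cite{HHO}.}
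\label{tab:summary}
\medskip
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{|c|c|c|}
\hline
 & parallel-link, SP & DAG, general\\
rule & (symmetric or asymmetric) & (symmetric)\\ \hline
$g(n)=1$ & $1$ (Prop.~\ref{prop:constant}) & $1$ (Prop.~\ref{prop:constant})\\ \hline
$g(2)<1$ & $1/g(n)$ (Thm.~\ref{thm:sppos}) & $n$ (Thm.~\ref{thm:dag})\\ \hline
$g(2)=1>g(n)$ & $1/g(n)$ (Thm.~\ref{thm:sppos}) & LB: $\frac{1-g(r)}{r-1}\,n$, UB: $n$ (Thm.~\ref{thm:other})\\ \hline
\end{tabular}
\end{table}

\subsection{Our contribution}

Our first result is an existence theorem. Call the sum of the edge costs of a path its \emph{stand-alone cost}. Given any feasible profile on an SP graph, we construct in polynomial time a Nash equilibrium in which every agent pays at most the stand-alone cost of her given path (Theorem~\ref{thm:standalone}). The agents may have different terminals, and each edge may have its own cost-sharing function. Among DAGs, this guarantee for all asymmetric games characterizes SP graphs (Theorem~\ref{thm:char}).

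As a consequence, the max-cost PoS on SP graphs is exactly $1/g(n)$, and the upper bound extends to every monotone norm of the payments (Theorem~\ref{thm:sppos}). This also improves the known bounds when the rule is not fixed. For asymmetric games, the published upper bounds are $n^2$ with overhead \cite{HHO} and $O(n\log n)$ without it \cite{ER}. On SP graphs we replace both by the tight bound $n$. The equilibrium is not obtained by minimizing the potential, which can be worse by a factor $n-1$ even for the constant rule.

Our second result is that the bound fails on DAGs as badly as it can. For every $n\ge2$ and every rule with $g(2)<1$, the max-cost PoS of symmetric games on DAGs is exactly $n$ (Theorem~\ref{thm:dag}). So the PoS is discontinuous at the constant rule, already for two agents. In our construction, each use of the discount shifts a small amount of cost from one agent to another, and no profile is stable until almost all of the cost rests on one agent. For non-constant rules with $g(2)=1$ we prove a lower bound that is linear in $n$ (Theorem~\ref{thm:other}), but we do not find the exact value.

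\subsection{Related work}

Anshelevich et al.\ \cite{ADK} introduced fair cost-sharing connection games and bounded their PoS by means of Rosenthal's potential \cite{Ros}. For capacitated symmetric games, Feldman and Ron \cite{FR} show that the Price of Anarchy is bounded precisely on SP networks, and they give the lower bound $n$ on the max-cost PoS. Erlebach and Radoja \cite{ER} prove the matching upper bound and show that the value is $\Theta(n\log n)$ for asymmetric games. They also show that best-response sequences can be arbitrarily long for a bounded number of agents. Our DAGs likewise rely on long improvement sequences, but they must in addition exclude every balanced equilibrium. The closest work to ours is \cite{HHO}, whose model and upper bound we use. To our knowledge, the dependence of the max-cost PoS on the individual rule has not been studied.

Topological conditions are known for strong equilibria in cost-sharing games, both without capacities \cite{EFM} and with them \cite{FG}, and for Braess's paradox \cite{Mil}. Two ingredients of our induction have precedents. Comparing the largest current payment with the cheapest way to enter is a familiar device for parallel links; see, e.g., Ieong et al.\ \cite{IMN}. Building equilibria on SP graphs for one more agent at a time was done for non-decreasing delays by Fotakis, Kontogiannis and Spirakis \cite{FKS}. In our sequences of equilibria, however, a member need not extend its predecessor.

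\bigskip

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:sp} treats SP graphs, and Section~\ref{sec:dag} treats DAGs. Section~\ref{sec:concl} states the remaining questions.

\section{Model}\label{sec:model}

\subsection{Capacitated Cost-Sharing Connection Games}

A game has $n$ agents and a directed graph $G=(V,E)$, possibly with parallel edges. An edge $e$ has a cost $p_e\ge0$ and a non-negative integer capacity $c_e$; we say that it has \emph{type} $(p_e,c_e)$. Each agent has a source and a different sink, and her strategies are the paths between them. The game is \emph{symmetric} if all agents have the same source and the same sink. When we speak of \emph{asymmetric} games, the terminals are arbitrary.

For a profile $\s=(s_1,\dots,s_n)$, let $x_e(\s)$ be the number of users of $e$. The profile is \emph{feasible} if $x_e(\s)\le c_e$ for all $e$. We assume that a feasible profile exists, and we allow only feasible profiles and deviations.

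\subsection{Sharing Rules and Social Cost}

Agent $i$ pays $p_i(\s)=\sum_{e\in s_i}f_e(x_e(\s))$. As in \cite{HHO}, the functions $f_e$ belong to the scheme $\mathcal F^*$: they are non-increasing, $f_e(1)=p_e$, and $f_e(x)\ge p_e/x$. A \emph{sharing rule} is a non-increasing function $g$ on the positive integers with $g(1)=1$ and $g(x)\ge1/x$. A game is played \emph{under $g$} if $f_e(x)=p_e\,g(x)$ for all $e$.

The \emph{stand-alone cost} of a path $P$ is $\ell(P)=\sum_{e\in P}p_e$. The \emph{max-cost} of a profile is $\cost_{mc}(\s)=\max_i p_i(\s)$.

\subsection{Nash Equilibrium and Price of Stability}

A feasible profile is a \emph{Nash equilibrium} if no agent can lower her payment by changing only her own path. An improving deviation lowers the potential $\Phi(\s)=\sum_e\sum_{x=1}^{x_e(\s)}f_e(x)$, so every sequence of such deviations is finite, and an equilibrium exists.

For a game whose optimal max-cost is positive, $\PoS_{mc}$ is the least max-cost of an equilibrium divided by the least max-cost of a feasible profile. For a class of games, it is the supremum of this ratio. We use the following bound.

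\begin{proposition}[{\cite[Theorem 6]{HHO}}]\label{prop:hho}
Every symmetric game with $n$ agents and functions in $\mathcal F^*$ has $\PoS_{mc}\le n$.
\end{proposition}

The case without any discount is immediate.

\begin{proposition}\label{prop:constant}
If $g(n)=1$, then every game with $n$ agents under $g$ has $\PoS_{mc}=1$.
\end{proposition}
\begin{proof}
Each agent pays the stand-alone cost of her path. Improving deviations that start from an optimal profile therefore raise no payment, and they end in an equilibrium.
\end{proof}

\subsection{Graph Classes}

By a \emph{DAG} we mean an acyclic digraph with exactly one source $s$ and one sink $t$. An \emph{SP graph} is a single edge $(s,t)$, or a series or parallel composition of two SP graphs $G_1$ and $G_2$. The series composition identifies the sink of $G_1$ with the source of $G_2$. The parallel composition identifies the two sources and also the two sinks. A \emph{parallel-link graph} uses parallel compositions only.

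The \emph{Braess graph} has nodes $w,u,v,z$ and edges $wu,wv,uv,uz,vz$.

\begin{proposition}[\cite{Duf,VTL}]\label{prop:braess}
A DAG is an SP graph if and only if it contains no subdivision of the Braess graph.
\end{proposition}

\section{Capacitated Cost-Sharing Connection Games on SP Graphs}\label{sec:sp}

A game has the \emph{stand-alone property} if for every feasible profile $\oo=(o_1,\dots,o_n)$ there is a Nash equilibrium $\s$ with
\[
p_i(\s)\le\ell(o_i)\qquad\text{for every agent }i.
\]
We prove this property for SP graphs, show that it characterizes them, and then determine the PoS.

The potential method does not give the property. Compose $n\ge2$ blocks in series, each made of two parallel edges of types $(0,n-1)$ and $(1,1)$, and add an $s$-$t$ edge of type $(n-1,1)$. Consider $n$ agents from $s$ to $t$. If each of them takes the priced edge of a different block, they all pay $1$, and the potential is $n$. A potential minimizer instead sends one agent over the extra edge, where she pays $n-1$.

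\subsection{The Stand-Alone Property}

The induction has to carry more than one equilibrium, since we do not know in advance how many agents will cross a given part of the graph.

Fix an SP graph $G$ with terminals $s,t$, its edge data, and a feasible profile $\oo$ of any number of agents, possibly zero. An agent with source $s$ and sink $t$ is a \emph{through agent}, and every other agent is \emph{local}. We call $\ell(o_i)$ the \emph{budget} of agent $i$. Let $\beta_1\le\dots\le\beta_q$ be the budgets of the through agents of $\oo$, and put $\beta_j=\infty$ for $j>q$.

A \emph{$k$-profile} is a feasible profile of all the local agents of $\oo$ together with $k$ anonymous through agents. For a $k$-profile $\s$, we define two numbers.
\begin{itemize}
\item $M(\s)$ is the largest payment of a through agent, or $0$ if $k=0$.
\item $\mu(\s)$ is the least amount that one additional through agent would pay if all other paths stay fixed, or $\infty$ if she has no feasible path.
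\end{itemize}
A \emph{chain} for $(G,\oo)$ is a sequence $\s_0,\dots,\s_K$ with $K\ge q$, in which each $\s_k$ is a $k$-profile and a Nash equilibrium, such that the following conditions hold.
\begin{enumerate}[(a)]
\item In every $\s_k$, each local agent pays at most her budget.
\item For $1\le j\le k\le K$, at least $j$ through agents pay at most $\beta_j$ in $\s_k$.
\item $M(\s_{k+1})\le\mu(\s_k)$ for $0\le k<K$, and $\mu(\s_K)=\infty$.
\end{enumerate}

Condition (b) lets one equilibrium serve every small enough set of through agents.

\begin{lemma}\label{lem:assign}
Let $\s_k$ be a member of a chain, and let $T$ be a set of at most $k$ through agents of $\oo$. Then the members of $T$ can be assigned to distinct through agents of $\s_k$, each of whom pays at most the budget of the member assigned to her.
\end{lemma}
\begin{proof}
The $j$-th smallest budget in $T$ is at least $\beta_j$. By (b), the $j$-th smallest payment of a through agent is at most $\beta_j$. Match them in this order.
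\end{proof}

\begin{lemma}\label{lem:edge}
If $G$ is a single edge, then $(G,\oo)$ has a chain.
\end{lemma}
\begin{proof}
Let $e$ be the edge. There are no local agents, and $q\le c_e$. Put $K=c_e$, and let $\s_k$ place $k$ agents on $e$. Each pays $f_e(k)\le p_e$, which gives (b). Moreover, $\mu(\s_k)=f_e(k+1)=M(\s_{k+1})$ for $k<K$, and $\mu(\s_K)=\infty$.
\end{proof}

In the next two lemmas, $G$ is composed of $G_1$ and $G_2$. For $h=1,2$, let $\oo^h$ be the restriction of $\oo$ to $G_h$: each path is replaced by its part in $G_h$, and agents with no edge in $G_h$ are dropped. We assume that $(G_h,\oo^h)$ has a chain $\s^h_0,\dots,\s^h_{K_h}$.

\begin{lemma}\label{lem:series}
If $G$ is the series composition of $G_1$ and $G_2$, then $(G,\oo)$ has a chain.
\end{lemma}
\begin{proof}
The common node of $G_1$ and $G_2$ separates them. Hence the terminals of an agent determine which parts she uses and her terminals in each part, and she chooses her subpaths independently. Her payment and her budget are sums over the parts. In particular, a profile is an equilibrium if both of its restrictions are.

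Let $A_h$ be the set of local agents of $G$ who are through agents of $G_h$, and let $a_h=|A_h|$. Then $\oo^h$ has $q+a_h$ through agents, so
\[
K:=\min\{K_1-a_1,\;K_2-a_2\}\ge q.
\]
Fix $0\le k\le K$. Let $T$ consist of $\min\{k,q\}$ through agents of $\oo$ with the smallest budgets, and add $k-|T|$ new through agents. For each $h$, use Lemma~\ref{lem:assign} to give the agents of $A_h\cup T$ through paths of $\s^h_{k+a_h}$ within their budgets in $G_h$. Give the remaining $k-|T|$ through paths to the new agents. The local agents of $G_h$ keep their paths in $\s^h_{k+a_h}$. Concatenation yields a $k$-profile $\s_k$, which is an equilibrium.

Every local agent and every member of $T$ is within budget in each part, and hence in $G$. This gives (a) and (b). For $k<K$, we have
\[
M(\s_{k+1})\le M(\s^1_{k+1+a_1})+M(\s^2_{k+1+a_2})
\le\mu(\s^1_{k+a_1})+\mu(\s^2_{k+a_2})=\mu(\s_k).
\]
The last equality also holds for $k=K$, where one of its two terms is infinite. This gives (c).
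\end{proof}

\begin{lemma}\label{lem:parallel}
If $G$ is the parallel composition of $G_1$ and $G_2$, then $(G,\oo)$ has a chain.
\end{lemma}
\begin{proof}
Every path lies in one of the two sides. A local agent has a terminal other than $s$ and $t$, so she is confined to one side and is local there. Let $\beta^h_1\le\beta^h_2\le\cdots$ be the budget sequence of $\oo^h$. The finite $\beta_j$ are obtained by merging the finite terms of these two sequences.

Put $m^h_j=M(\s^h_j)$ for $0\le j\le K_h$, and put $m^h_{K_h+1}=\infty$. Conditions (b) and (c) for $G_h$ give
\begin{equation}\label{eq:next}
m^h_{j+1}\le\beta^h_{j+1}\quad\text{and}\quad m^h_{j+1}\le\mu(\s^h_j)\qquad(0\le j\le K_h).
\end{equation}
For $j=K_h$, both right-hand sides are infinite.

Let $K=K_1+K_2$, which is at least $q$. For $0\le k\le K$, define
\[
W(k)=\min\Bigl\{\sum_{j=1}^{k_1}m^1_j+\sum_{j=1}^{k_2}m^2_j\;:\;k_1+k_2=k,\ 0\le k_h\le K_h\Bigr\}.
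\]
Choose a minimizing pair $(k_1,k_2)$, and let $\s_k$ be the union of $\s^1_{k_1}$ and $\s^2_{k_2}$. Comparing this pair with $(k_1-1,k_2+1)$ and $(k_1+1,k_2-1)$ gives
\begin{equation}\label{eq:balance}
m^1_{k_1}\le m^2_{k_2+1}\quad\text{and}\quad m^2_{k_2}\le m^1_{k_1+1}.
\end{equation}
If a neighboring pair is out of range, the corresponding inequality has $0$ on the left or $\infty$ on the right.

No agent gains by deviating within her side. A through agent in $G_1$ pays at most $m^1_{k_1}$. In $G_2$ she would pay at least $\mu(\s^2_{k_2})$, which is no smaller by \eqref{eq:next} and \eqref{eq:balance}. The same holds with the sides exchanged. So $\s_k$ is an equilibrium, and it inherits (a).

To prove (b), let $1\le j\le k$ and assume that $\beta_j$ is finite. Write $j=j_1+j_2$ so that the first $j_h$ budgets of $\oo^h$ are at most $\beta_j$ for $h=1,2$. If $j_1\le k_1$ and $j_2\le k_2$, then (b) for the two sides provides $j_1+j_2$ through agents who pay at most $\beta_j$. Otherwise, say $j_2>k_2$. By (b) for $G_2$, all through agents in $G_2$ pay at most $\beta_j$. Those in $G_1$ pay at most
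\[
m^1_{k_1}\le m^2_{k_2+1}\le\beta^2_{k_2+1}\le\beta_j.
\]
Thus all $k\ge j$ through agents pay at most $\beta_j$.

To prove (c), let $k<K$, and let $(k'_1,k'_2)$ be the pair chosen for $k+1$. There is a side $h$ with $k'_h\ge1$ and $M(\s_{k+1})=m^h_{k'_h}$. Decreasing $k'_h$ by one shows that $W(k)\le W(k+1)-M(\s_{k+1})$. Increasing $k_1$ or $k_2$ by one gives an upper bound on $W(k+1)$. With \eqref{eq:next}, we get
\[
M(\s_{k+1})\le W(k+1)-W(k)\le\min\{m^1_{k_1+1},m^2_{k_2+1}\}\le\mu(\s_k),
\]
since $\mu(\s_k)=\min\{\mu(\s^1_{k_1}),\mu(\s^2_{k_2})\}$. For $k=K$, both terms of this last minimum are infinite.
\end{proof}

These lemmas combine into the main result of the section.

\begin{theorem}\label{thm:standalone}
Every game on an SP graph with functions in $\mathcal F^*$, symmetric or asymmetric, has the stand-alone property. Given a feasible profile $\oo$ and the values $f_e(1),\dots,f_e(n)$ for all edges, a Nash equilibrium $\s$ with $p_i(\s)\le\ell(o_i)$ for all $i$ can be computed in polynomial time.
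\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:edge}, \ref{lem:series} and \ref{lem:parallel} and induction, $(G,\oo)$ has a chain. Take its member $\s_q$, and assign the $q$ through agents of $\oo$ to its through paths by Lemma~\ref{lem:assign}. Together with (a), this gives the required equilibrium.

For the running time, first replace each $c_e$ by $\min\{c_e,n\}$, which does not change the game. Every chain in the induction then has $K\le n|E|$. A decomposition of $G$ with $|E|-1$ compositions can be found in linear time \cite{VTL}, and each composition takes polynomial time.
\end{proof}

The proof uses nothing about the functions except $0\le f_e(x)\le p_e$.

\subsection{Characterization}

The stand-alone property breaks down as soon as a Braess graph is present.

\begin{lemma}\label{lem:braess}
Let $G$ be a DAG that is not an SP graph, and let $g$ be a rule with $g(2)<1$. Then some asymmetric two-agent game on $G$ under $g$ does not have the stand-alone property.
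\end{lemma}
\begin{proof}
By Proposition~\ref{prop:braess}, $G$ contains a subdivision of the Braess graph. We name its five paths after the edges they subdivide. Choose $\alpha$ with $g(2)<\alpha<1$. The first edge of $wu$ costs $\alpha$, the first edge of $vz$ costs $1$, and the other edges of the subdivision cost $0$. The edges of $uz$ have capacity $1$, and those of the other four paths have capacity $2$. All remaining edges of $G$ have type $(2,1)$.

Agent 1 goes from $w$ to $z$, and agent 2 goes from $u$ to $z$. Let $o_1=wuz$ and $o_2=uvz$, so the budgets are $\alpha$ and $1$. Suppose that an equilibrium respects both budgets. Then it uses only edges of the subdivision. If agent 2 takes $uz$, then agent 1 uses $vz$ alone and pays at least $1>\alpha$. So agent 2 takes $uvz$. Since she does not move to the cost-free path $uz$, agent 1 occupies it and pays $\alpha$. But agent 1 would pay only $g(2)<\alpha$ on $wvz$, a contradiction.
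\end{proof}

Theorem~\ref{thm:standalone} and Lemma~\ref{lem:braess} give the following.

\begin{theorem}\label{thm:char}
Let $g$ be any rule with $g(2)<1$, for example the ordinary rule. A DAG $G$ is an SP graph if and only if every asymmetric game on $G$ under $g$ has the stand-alone property.
\end{theorem}

\subsection{Price of Stability (PoS)}

For a game with some positive edge cost, let $\gamma=\max\{p_e/f_e(n):p_e>0\}$. We have $\gamma\le n$ in $\mathcal F^*$, and $\gamma=1/g(n)$ under a rule $g$.

\begin{lemma}\label{lem:spub}
In a game on an SP graph with functions in $\mathcal F^*$, for every feasible profile $\oo$ there is a Nash equilibrium $\s$ with $p_i(\s)\le\gamma\,p_i(\oo)$ for all $i$.
\end{lemma}
\begin{proof}
Since $p_e\le\gamma f_e(x)$ for $x\le n$, we have $\ell(o_i)\le\gamma\,p_i(\oo)$. Apply Theorem~\ref{thm:standalone}.
\end{proof}

The lower bound is the parallel-link argument of \cite{FR}, adapted to a general rule.

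\begin{lemma}\label{lem:splb}
For every rule $g$ and $n\ge2$, some symmetric game on a parallel-link graph under $g$ has $\PoS_{mc}=1/g(n)$.
\end{lemma}
\begin{proof}
Take two edges of types $(0,n-1)$ and $(1,n)$. Placing everyone on the second edge is optimal and has max-cost $g(n)$. In an equilibrium the first edge is full, so one agent pays $1$.
\end{proof}

By Lemmas~\ref{lem:spub} and \ref{lem:splb}, we have determined the PoS on SP graphs.

\begin{theorem}\label{thm:sppos}
For every rule $g$ and $n\ge2$, the value of $\PoS_{mc}$ for games under $g$ on SP graphs is exactly $1/g(n)$, for both symmetric and asymmetric games. Over all functions in $\mathcal F^*$, it is exactly $n$ in both cases. The two upper bounds also hold if max-cost is replaced by any monotone norm of the payment vector.
\end{theorem}

\section{Capacitated Cost-Sharing Connection Games on DAGs}\label{sec:dag}

All games in this section are symmetric, with source $s$ and sink $t$. Proposition~\ref{prop:hho} supplies the upper bound $n$, so it remains to prove lower bounds.

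\subsection{Rules with a Discount for Two Agents}

Let $n\ge2$ and $\eps=1-g(2)$, and assume that $\eps>0$. Note that $\eps\le1/2$.

The idea is as follows. Two agents pass through a row of edges of cost $1$, and each uses one of them. The first agent pays slightly less than $\eps$ for each step that she moves to the right, while the second saves slightly more than $\eps$. Hence the second agent leaves a shared edge for the next one, although she loses the discount. The first agent then follows her to regain it. Each round shifts a cost of about $\eps$ from the second agent to the first. We use $n-1$ such rows. Since the game is symmetric, the agents can also exchange roles, and the analysis must cover these profiles too.

\subsubsection{Construction}

Fix $\eta$ with $0<\eta<\eps$. Let $R$ be a positive multiple of $n$, and let $m=R^2$. The graph has \emph{layers} $1,\dots,n-1$. Layer $i$ has nodes $u^i_0,\dots,u^i_m$ and $a^i_k,b^i_k$ for $1\le k\le m$. Its \emph{stage} $k$ consists of four edges (Figure~\ref{fig:layer}):
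\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lll}
the \emph{rail edge} & $(u^i_{k-1},u^i_k)$ & of type $(0,1)$,\\
the \emph{up-ramp} & $(u^i_{k-1},a^i_k)$ & of type $(R,1)$,\\
the \emph{meeting edge} & $(a^i_k,b^i_k)$ & of type $(1,2)$,\\
the \emph{down-ramp} & $(b^i_k,u^i_k)$ & of type $(0,1)$.
\end{tabular}
\end{center}
Layer $0$ is a single node $b^0_1$, and layer $n$ is a single node $a^n_m$. The edges $(s,b^0_1)$ and $(a^n_m,t)$, and the edges $(s,u^i_0)$ and $(u^i_m,t)$ for $1\le i\le n-1$, have type $(0,1)$.

Finally, for $0\le i\le n-1$ and $k\le l$, there is a \emph{transfer edge} $(b^i_k,a^{i+1}_l)$ whenever both nodes exist. It has capacity $1$ and cost
\[
\tau(k,l)=(\eps-\eta)(l-k)+2\eta(m-k)\ge0.
\]
Increasing $l$ by one raises $\tau$ by $\eps-\eta$, and increasing $k$ by one lowers it by $\eps+\eta$. The graph is a DAG.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,every node/.style={font=\small}]
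\node (u0) at (0,0) {$u_{k-1}$};
\node (u1) at (4.6,0) {$u_{k}$};
\node (u2) at (9.2,0) {$u_{k+1}$};
\node (a1) at (1.2,1.4) {$a_k$};
\node (b1) at (3.4,1.4) {$b_k$};
\node (a2) at (5.8,1.4) {$a_{k+1}$};
\node (b2) at (8.0,1.4) {$b_{k+1}$};
\draw[->] (u0) -- node[below] {$(0,1)$} (u1);
\draw[->] (u1) -- (u2);
\draw[->] (u0) -- node[left] {$(R,1)$} (a1);
\draw[->,thick] (a1) -- node[above] {$(1,2)$} (b1);
\draw[->] (b1) -- node[left] {$(0,1)$} (u1);
\draw[->] (u1) -- (a2);
\draw[->,thick] (a2) -- (b2);
\draw[->] (b2) -- (u2);
\draw[->,dashed] (0.7,2.4) -- (a1);
\draw[->,dashed] (b1) -- (3.9,2.4);
\draw[->,dashed] (5.3,2.4) -- (a2);
\draw[->,dashed] (b2) -- (8.5,2.4);
\end{tikzpicture}
\caption{Stages $k$ and $k+1$ of a layer. Dashed arrows stand for transfer edges from the previous layer and to the next layer.}
\label{fig:layer}
\end{figure}

\begin{lemma}\label{lem:opt}
There is a feasible profile with max-cost at most $(\eps/n+2\eta)m+R+2$.
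\end{lemma}
\begin{proof}
Let $y_0=1$ and $y_i=im/n$ for $1\le i\le n$. Number the agents $0,\dots,n-1$. Agent $i$ uses the transfer edge from $b^i_{y_i}$ to $a^{i+1}_{y_{i+1}}$. If $i\ge1$, she reaches it along the rail of layer $i$, followed by the up-ramp and the meeting edge of stage $y_i$. If $i\le n-2$, she continues through the meeting edge and the down-ramp of stage $y_{i+1}$ in layer $i+1$, and then along its rail to $t$. Agent $0$ starts with $(s,b^0_1)$, and agent $n-1$ ends with $(a^n_m,t)$.

Only meeting edges have two users, so the profile is feasible. Each agent pays for at most one up-ramp, at most two meeting edges, and one transfer edge of cost at most $\eps m/n+2\eta m$.
\end{proof}

\subsubsection{Equilibria}

Consider any feasible profile. Exactly $n$ edges leave $s$ and exactly $n$ edges enter $t$, so each of them has one user. For $0\le i\le n-1$, layers $0,\dots,i$ together receive $i+1$ agents from $s$ and send $i$ agents directly to $t$. Hence exactly one agent uses a transfer edge from layer $i$ to layer $i+1$. Denote this edge by
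\[
(b^i_{k_i},\,a^{i+1}_{j_{i+1}}).
\]
Then $k_0=1$, $j_n=m$, and $k_i\le j_{i+1}$.

\begin{lemma}\label{lem:layer}
In a Nash equilibrium with max-cost at most $m$, we have $j_{i+1}-j_i\le(R+1)/\eta$ for $1\le i\le n-1$.
\end{lemma}
\begin{proof}
Fix layer $i$, omit its superscript, and write $j=j_i$, $k=k_i$ and $l=j_{i+1}$. Exactly two agents visit this layer: an agent $X$ who enters at $a_j$, and an agent $Y$ who enters at $u_0$. One of them leaves from $b_k$ for $a^{i+1}_l$, and the other leaves from $u_m$ for $t$. In each deviation below, the agent keeps her path outside the portion described. A change of transfer edge is feasible whenever the new edge exists, because nobody else travels between the same two layers.

An agent \emph{crosses} stage $h$ if she visits both $u_{h-1}$ and $u_h$. She does so by the rail edge or by the \emph{detour} through $a_h$ and $b_h$. We use two facts.
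\begin{enumerate}[(i)]
\item If both agents cross a stage, then by the capacities exactly one of them takes the detour, and she pays $R+1$ for it.
\item If an agent crosses a stage and the other does not use its rail edge, then the former uses the rail edge, since the profile is an equilibrium.
\end{enumerate}

\medskip\noindent\emph{Case 1: $Y$ leaves from $b_k$.}
Then $X$ uses the meeting edge and the down-ramp of stage $j$, and crosses all later stages. Agent $Y$ crosses all stages before $k$, and uses the up-ramp and the meeting edge of stage $k$. We show that $l=k\le j$.

Suppose that $k>j$, and put $d=k-j-1$. By (ii), $Y$ uses the rail edge of stage $j$, and $X$ uses that of stage $k$. So $X$ is alone on the meeting edge of stage $j$, and $Y$ is alone on that of stage $k$. In the $d$ stages in between, let $X$ take $d_X$ detours and $Y$ take $d_Y$ detours. By (i), $d_X+d_Y=d$.

Agent $X$ can enter at $a_k$ instead, share the meeting edge with $Y$, and take the unused down-ramp to $u_k$. The required transfer edge exists because $k_{i-1}\le j<k$. Her payment changes by
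\[
D_X=(\eps-\eta)(d+1)-\eps-d_X(R+1).
\]
Agent $Y$ can take the unused up-ramp of stage $j$ instead of that of stage $k$, share the meeting edge with $X$, and leave from $b_j$ for $a^{i+1}_l$. This transfer edge exists because $j<k\le l$. Her payment changes by
\[
D_Y=(\eps+\eta)(d+1)-\eps-d_Y(R+1).
\]
If $d=0$, then $D_X=-\eta<0$. If $d\ge1$, then $D_X+D_Y=d(2\eps-R-1)<0$. In either case some agent gains, a contradiction. Hence $k\le j$.

Next suppose that $k<l$. Since $k\le j$, agent $X$ does not use the rail edge of stage $k$. Nor does she use the up-ramp of stage $k+1$: this is clear if $k<j$, and it follows from (ii) if $k=j$. So $Y$ can follow the rail to $u_k$, take the up-ramp and the meeting edge of stage $k+1$, and leave from $b_{k+1}$ for $a^{i+1}_l$. Her payment for the meeting edge rises by at most $\eps$, and her transfer edge becomes cheaper by $\eps+\eta$. This is again a contradiction. Thus $l=k\le j$, and the claimed bound holds.

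\medskip\noindent\emph{Case 2: $X$ leaves from $b_k$.}
Then $j\le k\le l$, and $Y$ crosses every stage. Both agents cross the stages strictly between $j$ and $k$. Together they pay at most $2m$, so (i) gives $(k-j-1)R\le2m$. That is, $k-j\le2R+1$.

Agent $X$ can enter at $a_l$, use the meeting edge of stage $l$, and leave from $b_l$ for $a^{i+1}_l$. Both transfer edges exist, and the meeting edge has room for two. She then pays at most $1$ inside the layer. Since she does not gain,
\begin{align*}
0&\le(\eps-\eta)(l-j)-(\eps+\eta)(l-k)+1\\
&=-2\eta(l-j)+(\eps+\eta)(k-j)+1.
\end{align*}
As $\eps+\eta<1$, we obtain $2\eta(l-j)\le2R+2$.
\end{proof}

\begin{lemma}\label{lem:ne}
Every Nash equilibrium has max-cost at least
\[
(\eps-\eta)\Bigl(m-1-\frac{(n-1)(R+1)}{\eta}\Bigr).
\]
\end{lemma}
\begin{proof}
The bound is less than $m$, so we may assume that the max-cost is at most $m$. Summing the inequalities of Lemma~\ref{lem:layer} and using $j_n=m$ gives $j_1\ge m-(n-1)(R+1)/\eta$. The agent who visits $b^0_1$ pays at least $\tau(1,j_1)\ge(\eps-\eta)(j_1-1)$.
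\end{proof}

Comparing Lemmas~\ref{lem:opt} and \ref{lem:ne} gives the exact value.

\begin{theorem}\label{thm:dag}
For every $n\ge2$ and every rule $g$ with $g(2)<1$, the value of $\PoS_{mc}$ for symmetric games under $g$ on DAGs is exactly $n$. The same holds on general graphs.
\end{theorem}
\begin{proof}
Fix $\eta$ and let $R\to\infty$. Since $m=R^2$, the ratio of the bound in Lemma~\ref{lem:ne} to the bound in Lemma~\ref{lem:opt} tends to
\[
\frac{\eps-\eta}{\eps/n+2\eta}.
\]
This tends to $n$ as $\eta\to0$. Proposition~\ref{prop:hho} gives the upper bound.
\end{proof}

\subsection{Other Non-Constant Rules}

If $g(2)=1$, two agents gain nothing by meeting, and the preceding construction does not apply. A simpler graph, in which the capacities force several agents onto a priced edge, still gives a linear bound. Let $r\ge2$ be the least integer with $g(r)<1$.

\begin{lemma}\label{lem:other}
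Let $n\ge r$ and $0<\lambda<1-g(r)$. For every positive multiple $m$ of $n$, some symmetric game under $g$ on a DAG has
\[
\PoS_{mc}\ge\frac{\lambda m}{\lambda+(r-1)m/n}.
\]
\end{lemma}
\begin{proof}
The nodes are $s$, $z$, $u_0,\dots,u_m=t$ and $w_1,\dots,w_m$. The edge $(s,u_0)$ has type $(0,n-1)$, and $(s,z)$ has type $(0,1)$. Stage $k$, for $1\le k\le m$, has a \emph{free edge} $(u_{k-1},u_k)$ of type $(0,n-r+1)$, an edge $(u_{k-1},w_k)$ of type $(0,n)$, and a \emph{priced edge} $(w_k,u_k)$ of type $(1,n)$. There is also an edge $(z,w_k)$ of type $(\lambda k,1)$ for each $k$.

Consider the profile in which agent $1$ enters through $(z,w_1)$, and the priced edge of stage $k$ is used by agents $k,\dots,k+r-2$, with indices taken modulo $n$. The other agents use the free edge of that stage. This profile is feasible, and its max-cost is at most $\lambda+(r-1)m/n$.

Now consider an equilibrium. Exactly one agent $X$ visits $z$; let her use $(z,w_k)$. Suppose that $k<m$. At least $n-1\ge n-r+1$ agents visit each of $u_{k-1}$ and $u_k$. Hence the free edges of stages $k$ and $k+1$ are full, since otherwise one of these agents would switch to them. Each of the two priced edges thus has $r-1$ users, who pay $g(r-1)=1$ each.

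If $X$ enters through $(z,w_{k+1})$ instead, she pays $\lambda$ more for entering and saves $1$ in stage $k$. Her payment in stage $k+1$ either stays $1$ or rises from $0$ to $g(r)$. The total change is at most $\lambda-1+g(r)<0$, a contradiction. So $k=m$, and $X$ pays at least $\lambda m$.
\end{proof}

Letting $m\to\infty$ and then $\lambda\to1-g(r)$, we obtain the following together with Proposition~\ref{prop:hho}.

\begin{theorem}\label{thm:other}
Let $g$ be a non-constant rule, and let $r$ be the least integer with $g(r)<1$. For $n\ge r$, the value of $\PoS_{mc}$ for symmetric games under $g$ on DAGs lies between $\frac{1-g(r)}{r-1}\,n$ and $n$. In particular, it is $\Theta(n)$ for every fixed non-constant rule.
\end{theorem}

The graph in Lemma~\ref{lem:other} becomes an SP graph when $z$ is deleted. Thus, for a non-constant rule that is bounded away from zero, one additional node is enough to turn a bounded PoS into a linear one.

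\section{Conclusion}\label{sec:concl}

Once the sharing rule is fixed, the max-cost PoS of capacitated connection games separates graph classes that look identical in the worst case over all rules. On SP graphs, every feasible profile can be replaced by an equilibrium in which each agent pays at most the stand-alone cost of her original path, and the PoS is $1/g(n)$. For symmetric games on DAGs, any discount for two agents already gives the largest possible value $n$.

We leave three questions open. The first is the exact PoS on DAGs when $g(2)=1>g(n)$. The second is which DAGs have the stand-alone property for all \emph{symmetric} games, since Lemma~\ref{lem:braess} uses two different sources. The third concerns approximate equilibria. Our lower bounds use large graphs and deviations whose gain is a small fraction of the payment, so they do not settle what happens when agents ignore small relative gains.

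\end{document}
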